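# Quadratic tests of fixed length cannot replace the line search in gradient methods with approximately optimal stepsizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient methods with approximately optimal stepsizes use function values to test whether the objective function looks quadratic along the last step, and turn to regularization models when it does not. This paper asks whether a run that always passes such a test converges without line search, as it would on a true quadratic. For smooth strongly convex functions of one variable it does. With two variables the method can cycle through six points while the test holds exactly. Longer tests do not remove the difficulty. For every $m$ and every continuous two-point rule lying between the two Barzilai–Borwein (BB) stepsizes, there is a cycle in dimension $8m+10$ in which any $m+1$ consecutive iterates carry the values and gradients of a strictly convex quadratic. Hence no stepsize rule of fixed memory can both reproduce such a method on quadratics and converge on all smooth strongly convex functions. In dimension $n$ a test of length $n+1$ does guarantee convergence, so the shortest reliable test has length of order $n$.

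**Keywords** Approximately optimal stepsize · Gradient method · Global convergence · Quadratic test · Barzilai–Borwein method

**Mathematics Subject Classification** 90C25 · 65K05

## 1 Introduction

The subject of this paper is the problem $\min_{x\in\mathbb R^n} f(x)$ with $f\in\mathcal F_n$. Here $\mathcal F_n$ consists of the $C^2$ functions satisfying $\nu I\preceq\nabla^2f\preceq LI$ for some $0<\nu\le L$, and $\kappa=L/\nu$. From $x_0$ and a first stepsize $\alpha_0>0$, a gradient method computes
$$x_{k+1}=x_k-\alpha_kg_k,\qquad g_k=\nabla f(x_k).$$
We write $f_k=f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. Norms are Euclidean unless indicated otherwise.

The stepsizes of Barzilai and Borwein [1] are
$$\alpha_k^{BB_1}=\frac{\|s_{k-1}\|^2}{s_{k-1}^Ty_{k-1}},\qquad \alpha_k^{BB_2}=\frac{s_{k-1}^Ty_{k-1}}{\|y_{k-1}\|^2}.$$
On strictly convex quadratics they need no line search. Raydan [2] proved convergence, and Dai and Liao [3] proved an R-linear rate. Dai, Huang and Liu [4] extended this to every choice in $[\alpha_k^{BB_2},\alpha_k^{BB_1}]$. In 2026, Yang and Yuan [5] found the sharp rate of the two BB methods on quadratics, and locally for general functions.

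Global convergence fails on $\mathcal F_n$. Burdakov, Dai and Huang [6] found a four-point cycle in one variable. Meng et al. [7] found a similar cycle for Kahan's stepsize, which uses function values. The usual remedies are nonmonotone line searches [8, 9] and restrictions on the step [6, 10]. These can alter the iterates even on quadratics.

Another line of work changes the stepsize only when $f$ is seen to be nonquadratic. Following Dai, Yuan and Yuan [11], the departure from a quadratic is measured by
$$\mu_k=\left|\frac{2(f_{k-1}-f_k+g_k^Ts_{k-1})}{s_{k-1}^Ty_{k-1}}-1\right|.$$
Liu, Chu and Liu [12] take their approximately optimal stepsize from a quadratic model if $\mu_k$ is small, and from a cubic or quartic regularization model otherwise. Their convergence proof rests on a line search. Yet on 68 of their 145 CUTEr problems the cubic variant never backtracks. This suggests a question that does not appear to have been studied: *if the function keeps looking quadratic, is the line search needed at all?*

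We treat the question for a class of stepsizes and for tests of any length.

**Definition 1.1** A *BB-type rule* on $\mathbb R^n$ is a continuous, orthogonally invariant function $\Psi(s,y,g)$, defined for $s^Ty>0$ and $g\ne0$, such that
$$\frac{s^Ty}{\|y\|^2}\le\Psi(s,y,g)\le\frac{\|s\|^2}{s^Ty}.$$
A *run of $\Psi$* uses $\alpha_k=\Psi(s_{k-1},y_{k-1},g_k)$ for all $k\ge1$.

**Definition 1.2** A function $q$ *fits* $x_j$ if $q(x_j)=f_j$ and $\nabla q(x_j)=g_j$. Iteration $k$ passes the *quadratic test of length $m$* if a single strictly convex quadratic fits all $x_j$ with $\max\{k-m,0\}\le j\le k$.

For $m=1$ the test says $\mu_k=0$. In general it is the strictest test on $m+1$ consecutive iterates that accepts every strictly convex quadratic.

**Contributions.** Fix a BB-type rule on $\mathbb R^n$. Let $m^*(n)$ be the least $m\ge1$ such that every run on $\mathcal F_n$ that always passes the test of length $m$ converges to the minimizer. We prove
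$$m^*(1)=1,\qquad \max\Big\{2,\frac{n-9}{8}\Big\}\le m^*(n)\le n+1\quad(n\ge2).\tag{1.1}$$
In one variable, $\mu_k\le1/(8\kappa)$ is enough. Thus the BB cycle of [6], like every univariate BB cycle, is detected by $\mu_k$. The cycles constructed here cannot be detected by the test. They therefore defeat the methods of [12] without line search, whichever model is used in the nonquadratic case. They also defeat every rule of fixed memory that agrees with a BB-type rule on quadratics (Corollary 5.1).

Section 2 collects the interpolation tools, and Section 3 describes the methods covered. Section 4 proves the upper bounds in (1.1), and Section 5 proves the lower bounds. The last section lists open questions.

## 2 Derivation of the Interpolation Conditions

We first construct triples $(x_j,f_j,g_j)$ and only afterwards a function. This is the viewpoint of Taylor, Hendrickx and Glineur [13], which Goujaud, Dieuleveut and Taylor [14] used to find cycles of methods with fixed coefficients. The lemmas of this section are standard in substance. Define
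$$T_{ij}=f_j-f_i-\tfrac12(g_i+g_j)^T(x_j-x_i),\qquad D_{ij}=f_j-f_i-g_i^T(x_j-x_i).$$
The trapezoidal error $T_{ij}$ vanishes if one quadratic fits both points. Also,
$$\mu_k=\frac{2|T_{k-1,k}|}{s_{k-1}^Ty_{k-1}}.$$

**Lemma 2.1** *Given triples with indices $0,\dots,m$, let $S$ and $Y$ have columns $S_j=x_j-x_0$ and $Y_j=g_j-g_0$, $1\le j\le m$. Suppose that all $T_{ij}=0$ and that $c^TS^TYc>0$ for all $c\neq0$. Then a strictly convex quadratic fits all the points.*

**Proof** We have $T_{0i}+T_{ij}+T_{j0}=\frac12(S_i^TY_j-S_j^TY_i)$, so $S^TY$ is symmetric. Let $\Pi$ be the orthogonal projector onto $(\operatorname{range}S)^\perp$, and put $H=Y(S^TY)^{-1}Y^T+\Pi$. Then $HS=Y$ and $H\succeq0$. If $x^THx=0$, then $x=Sc$ and $Y^TSc=0$, so $x=0$. Since $T_{0j}=0$, the quadratic with Hessian $H$ that fits $x_0$ fits every $x_j$. ∎

**Lemma 2.2** *Suppose that finitely many triples satisfy $D_{ij}>0$ whenever the triples $i$ and $j$ differ. Then some $C^\infty$ function in $\mathcal F_n$ fits all of them.*

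**Proof** Put $p_i(x)=f_i+g_i^T(x-x_i)+\frac\nu2\|x-x_i\|^2$. For small $\nu>0$ we have $p_i(x_j)<f_j$ whenever the triples differ. The function $\max_ip_i-\frac\nu2\|x\|^2$ is then convex and Lipschitz, and it is affine near each $x_j$.

Convolve it with a smooth even probability density of small support. The result is convex, has bounded Hessian, and is unchanged near each $x_j$. Adding $\frac\nu2\|x\|^2$ gives the required function. ∎

**Lemma 2.3** (Poincaré–Miranda, see [15]) *Let $G_1,\dots,G_d$ be continuous on a box in $\mathbb R^d$. Suppose that each $G_i$ is nonnegative on one of the two faces orthogonal to the $i$th axis and nonpositive on the other. Then the $G_i$ have a common zero in the box.*

## 3 Gradient Methods with a Quadratic Test

The results apply to the following scheme.

**Algorithm 1**

- **Step 0.** Choose $x_0$, $\alpha_0>0$, a length $m$ and a BB-type rule $\Psi$. Set $x_1=x_0-\alpha_0g_0$ and $k=1$.
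- **Step 1.** Stop if $g_k=0$.
- **Step 2.** If the test of length $m$ is passed, set $x_{k+1}=x_k-\Psi(s_{k-1},y_{k-1},g_k)g_k$. Otherwise compute $x_{k+1}$ in any way.
- **Step 3.** Increase $k$ by one and return to Step 1.

**Remark.** Consider the two methods GM_AOS (Reg) of [12], with the line search and the fixed bounds $\alpha_{\min},\alpha_{\max}$ removed. If $\mu_k=0$ and $s_{k-1}^Ty_{k-1}>0$, both select the quadratic model. Their secant correction $\bar r_k=-6T_{k-1,k}$ vanishes as well. The stepsize is then given by
$$\Psi^{AOS}(s,y,g)=\max\left\{\min\left\{\frac{\|g\|^2}{g^TBg},\frac{\|s\|^2}{s^Ty}\right\},\frac{s^Ty}{\|y\|^2}\right\},$$
where $\xi_0\ge1$ is a parameter and
$$B=\xi_0\frac{\|y\|^2}{s^Ty}\Big(I-\frac{ss^T}{\|s\|^2}\Big)+\frac{yy^T}{s^Ty}.$$
Since $B$ is positive definite, $\Psi^{AOS}$ is a BB-type rule. Both methods are therefore instances of Algorithm 1 with $m=1$. Other BB-type rules are the two BB stepsizes, their fixed convex combinations and their geometric mean.

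## 4 Convergence Analysis

In this section we assume that no $g_k$ vanishes, since otherwise the minimizer $x^*$ has been found.

**Theorem 4.1** *Let $f\in\mathcal F_1$. If a run of a BB-type rule satisfies $\mu_k\le1/(8\kappa)$ for all $k\ge1$, then it converges R-linearly to $x^*$.*

**Proof** In one variable, $\alpha_k=s_{k-1}/y_{k-1}\in[1/L,1/\nu]$ for $k\ge1$. Put $\Delta_k=f_k-f(x^*)$. We claim that
$$\min\{\Delta_k,\Delta_{k+1}\}\le\max\{3/4,\,1-1/\kappa\}\,\Delta_{k-1}\qquad(k\ge2).\tag{4.1}$$

Both $x_k=x_{k-1}-\alpha_{k-1}g_{k-1}$ and $x_{k+1}=x_{k-1}-\alpha_kg_{k-1}$ are gradient steps from $x_{k-1}$ with stepsize at least $1/L$. Suppose that one of them lies on the same side of $x^*$ as $x_{k-1}$. It then lies between $x_{k-1}-g_{k-1}/L$ and $x^*$. Its gap is therefore at most $\Delta_{k-1}-g_{k-1}^2/(2L)\le(1-1/\kappa)\Delta_{k-1}$.

Now suppose that both lie on the other side. After scaling $f$, and translating and reflecting $x$, we may assume that $\alpha_k=1$ and
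$$x_{k-1}=g_{k-1}=-a,\qquad x_k=g_k=b,\qquad x_{k+1}=0,\qquad g_{k+1}=G,$$
where $a>0$ and $0<G<b$. Since $x^*\in(-a,0)$,
$$\Delta_{k+1}\le aG,\qquad\Delta_{k-1}\le a^2,\qquad a(a+b)=\alpha_{k-1}g_{k-1}^2\le2\kappa\Delta_{k-1}.\tag{4.2}$$
The bounds on $\mu_k$ and $\mu_{k+1}$ give
$$2(\Delta_k-\Delta_{k-1})\le b^2-a^2+\frac{(a+b)^2}{8\kappa},\qquad 2(\Delta_{k+1}-\Delta_k)\le-b(b+G)+\frac{b(b-G)}{8\kappa}.$$
Add these inequalities, put $r=b/a$, and use (4.2):
$$2\Delta_{k+1}-2\Delta_{k-1}\le-a^2-bG+\frac{(a+b)^2}{4\kappa}\le-\Delta_{k-1}-r\Delta_{k+1}+\frac{1+r}2\Delta_{k-1}.$$
Hence $\Delta_{k+1}\le\frac{3+r}{2(2+r)}\Delta_{k-1}\le\frac34\Delta_{k-1}$, which proves (4.1).

By (4.1), $\Delta_k$ decreases geometrically along a sequence of indices with gaps at most two. The skipped indices are controlled by $|g_{k+1}|=|1-\alpha_k/\alpha_{k+1}|\,|g_k|\le\kappa|g_k|$. ∎

**Theorem 4.2** *Let $f\in\mathcal F_n$. If a run of a BB-type rule always passes the test of length $n+1$, then it converges R-linearly to $x^*$.*

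**Proof** Suppose that a strictly convex quadratic $q$ with Hessian $H$ fits $x_k,\dots,x_{k+n}$. Then $g_{k+j}=p_j(H)g_k$ for $0\le j\le n$, where $p_j$ is a polynomial of degree exactly $j$. By the Cayley–Hamilton theorem, $g_{k+n}$ lies in the span of $g_k,\dots,g_{k+n-1}$. So $x_{k+n+1}$ lies in the affine hull of $x_k,\dots,x_{k+n}$.

Let $\hat q$ be a quadratic fitting $x_k,\dots,x_{k+n+1}$. The affine map $\nabla(q-\hat q)$ vanishes on that hull, and hence so does $q-\hat q$. Thus $q$ also fits $x_{k+n+1}$. By induction, one strictly convex quadratic fits the whole run.

By [4, Theorem 3], on such a quadratic any stepsizes in $[\alpha_k^{BB_2},\alpha_k^{BB_1}]$ give finite termination or $g_k\to0$ R-linearly. Finally, $\|x_k-x^*\|\le\|g_k\|/\nu$. ∎

## 5 Cycles That Pass the Test

Throughout this section,
$$a_j=\frac{s_j^Ty_j}{\|s_j\|^2},\qquad h_j=\frac{\|y_j\|^2}{s_j^Ty_j},\qquad\psi_j=\frac1{\Psi(s_j,y_j,g_{j+1})}\in[a_j,h_j].$$
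It suffices to work in the smallest dimension stated. Further variables are handled by adding half their squared norm to each function and starting them at zero.

### 5.1 Two variables

**Theorem 5.1** *Let $n\ge2$ and let $\Psi$ be a BB-type rule. There are a $C^\infty$ function $f\in\mathcal F_n$ and a run of $\Psi$ of period six with $g_k\ne0$ and $\mu_k=0$ for all $k\ge1$. In particular, both methods GM_AOS (Reg), taken as in Section 3, can cycle for every $\xi_0\geq 1$.*

**Proof** Let $M$ be large and let $(\omega,t)\in[\frac34,\frac54]\times[\frac2M,\frac23]$. All estimates are uniform on this box as $M\to\infty$. Put
$$K=(M-\omega-1)t-Mt^2-1,\qquad p=\sqrt{\omega/K},\qquad\chi=Mtp^2,\qquad\rho=1-\omega/M.$$
The function $K/(Mt)$ is concave in $t$, with endpoint values $\frac12+O(1/M)$ and $\frac13+O(1/M)$. So $K\ge Mt/4$, which gives $\chi\le5$ and $p^2\le\frac52$. The identity $p^2K=\omega$ gives
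$$\chi-t\chi-p^2=\omega+O(1/M).\tag{5.1}$$

Start at $x_0=(-p(1-t)/2,\,0)$ and use
$$g_0=(-p,1),\quad g_1=\rho g_0,\quad g_2=M(tp,-1),\qquad \alpha_0=\frac\omega M,\quad\alpha_1=1,\quad\alpha_2=\frac1M.$$
Then $x_2=(p(1+t)/2,-1)$ and $x_3=Jx_0$, where $J=\operatorname{diag}(-1,1)$. Extend the sequence by $x_{j+3}=Jx_j$, $g_{j+3}=Jg_j$ and $\alpha_{j+3}=\alpha_j$. Define values by $f_0=0$ and $T_{j,j+1}=0$. They have period three, because
$$-2(f_3-f_0)=\sum_{j=0}^2\alpha_jg_j^T(g_j+g_{j+1})=\omega-p^2K=0.$$

By orthogonal invariance, the stepsizes are those of $\Psi$ provided that $\psi_0=1$, $\psi_1=M$ and $\psi_2=M/\omega$. The first equation holds because $y_0=s_0$.

Next, $s_1=\rho(p,-1)$ and $y_1=((Mt+\rho)p,\,-M-\rho)$. With (5.1) this gives
$$a_1=1+\frac{M+\chi}{\rho(1+p^2)},\qquad h_1=\frac{M^2+(2+t\chi)M+O(1)}{M+1-\omega+\chi+p^2+O(1/M)}=M+1-2p^2+O(1/M).$$
At $t=2/M$ we have $K<1$, so $p^2>\frac34$ and $h_1<M$. At $t=2/3$ we have $Mp^2=9\omega/2+O(1/M)$ and $\chi=3\omega+O(1/M)$. There $a_1=M+1-\omega/2+O(1/M)>M$.

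Finally, $s_2=(-tp,1)$ and $y_2=Ms_2+(p,1)$. So $a_2=M+O(1)$ and $h_2=M+O(1)$. Hence $\psi_2-M/\omega$ has opposite signs at $\omega=\frac34$ and $\omega=\frac54$. Lemma 2.3 gives $(\omega,t)$ solving both remaining equations.

It remains to check the hypothesis of Lemma 2.2. For $i,j\in\{2,3,4\}$ the first coordinates of $g_i$ and $x_j$ are positive, so $D_{i,j+3}>D_{ij}$. By symmetry, only distinct $i,j\in\{2,3,4\}$ need be considered. For consecutive indices,
$$D_{j,j+1}=D_{j+1,j}=\tfrac12s_j^Ty_j>0.$$
In particular, $D_{23}=D_{32}=M/2+O(1)$. The triples $3$ and $4$ differ by $O(1/M)$, the points are bounded, and the gradients are $O(M)$. So $D_{24}$ and $D_{42}$ also equal $M/2+O(1)$ and are positive. ∎

### 5.2 Tests of any length

**Theorem 5.2** *Let $m\ge1$ and $n\ge8m+10$, and let $\Psi$ be a BB-type rule. There are a $C^\infty$ function $f\in\mathcal F_n$ and a run of $\Psi$ of period $8m+18$ with $g_k\neq0$ for all $k$, which passes the test of length $m$ at every iteration.*

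The iterates move back and forth along a shallow valley, following two quadratics in turn. Two long steps cross the minimizer and amplify the components of large curvature. The following steps remove those components one at a time, by the classical device of taking reciprocal eigenvalues as stepsizes. While many components are still present, small corrections to the gradients hide the passage from one quadratic to the other.

**Proof** We define a periodic sequence of triples depending on parameters in a box, and then choose the parameters by Lemma 2.3.

**Step 1. The parameters.** Let $N=4m+3$ and write
$$x=(u,v,z,\zeta)\in\mathbb R\times\mathbb R^3\times\mathbb R^N\times\mathbb R^N.$$
Fix $2N$ distinct numbers $\lambda_1>\dots>\lambda_N$ and $\tilde\lambda_1>\dots>\tilde\lambda_N$ in $[1,4]$. Put $\lambda_0=\tilde\lambda_0=\Lambda=100$. For small $\delta>0$, let $\epsilon=\delta^8$ and
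$$A=\operatorname{diag}(\epsilon;\ \Lambda-\delta,\Lambda,\Lambda+\delta;\ \lambda_1,\dots,\lambda_N;\ \tilde\lambda_1,\dots,\tilde\lambda_N).$$
We also write $A$ for its diagonal blocks.

The cycle has two halves, $x_{-4},\dots,x_{N+1}$ and $\tilde x_{-4},\dots,\tilde x_{N+1}$, each with its own parameters. We describe the first. The second is obtained by exchanging $z$ with $\zeta$, exchanging symbols with and without tildes, and reversing the sign of $u$. Every statement below applies to both halves.

For $0\le j\le i\le N$, let $c_{ji}=\lambda_i^2\prod_{t=0}^{j-1}(1-\lambda_i/\lambda_t)^2>0$. For amplitudes $w_0,\dots,w_N$, set
$$\hat a_j=\frac{\sum_{i\ge j}\lambda_ic_{ji}w_i^2}{\sum_{i\ge j}c_{ji}w_i^2},\qquad\hat h_j=\frac{\sum_{i\ge j}\lambda_i^2c_{ji}w_i^2}{\sum_{i\ge j}\lambda_ic_{ji}w_i^2}.$$
Let $w_N=1$ and $w_{N-1}\in[0,1]$. For $j=N-2,\dots,0$ in turn, choose a range $0<\underline w_j\le w_j\le\overline w_j$ such that
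$$\hat h_j<\lambda_{j+1}\ \text{ at }w_j=\underline w_j,\qquad\hat a_j>\lambda_{j+1}\ \text{ at }w_j=\overline w_j\tag{5.2}$$
for all $w_{j+1},\dots,w_N$ in their ranges. This is possible by compactness, since $\hat h_j<\lambda_{j+1}$ at $w_j=0$ and $\hat a_j\to\lambda_j$ as $w_j\to\infty$. These ranges do not depend on $\delta$.

Write $\theta_j=1/\alpha_j$. Let $E$ be the subspace spanned by the $z$-coordinates $2m+1,\dots,4m+1$. Call $k$ a *middle index* if $m<k\le2m$. The parameters of the half are $w_0,\dots,w_{N-1}$ together with
$$\theta_{-3}\in[\epsilon,3\epsilon],\qquad\theta_{-2}\in[5,101],\qquad\theta_{-1},\theta_0\in[\Lambda-2\delta,\Lambda+2\delta],$$
$$|\theta_{N+1}-\lambda_N|\le\delta^3\epsilon,\qquad\rho\in[0,1],\qquad e_k\in E,\ \ \|e_k\|_\infty\le\sqrt\delta\quad(k\text{ middle}).$$
All estimates below hold as $\delta\to0$, uniformly on the product of the two parameter boxes. The letters $c,C$ denote positive constants independent of $\delta$, and $X\asymp Y$ means $cY\le X\le CY$.

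Put $P_{i,j}(\lambda)=\prod_{t=i}^{j-1}(1-\lambda/\theta_t)$, and define
$$\theta_{-4}=5\epsilon,\qquad\ell=\frac{10}{1+4\epsilon/\theta_{-3}}\in\Big[2,\frac{30}7\Big],\qquad v_{-4}=\frac{\epsilon^2\ell}{\sqrt3\,\Lambda^2}(1,1,1),$$
$$R=\frac{\|P_{-4,0}(A)v_{-4}\|}{w_0},\qquad\theta_j=\lambda_j\quad(1\le j<N),\qquad\theta_N=\lambda_N+\frac{\rho\epsilon}R.$$
Each coordinate of $P_{-4,-2}(A)v_{-4}$ is $\asymp1$. The quadratic polynomial $P_{-2,0}$ is $O(\delta)$ at $\Lambda-\delta,\Lambda,\Lambda+\delta$, and its second difference at these points is $2\delta^2/(\theta_{-2}\theta_{-1})$. Therefore
$$c\delta^2\le R\le C\delta,\qquad\epsilon/R^2=O(\delta^4).\tag{5.3}$$

**Step 2. The periodic sequence.** Let $\phi$ be the $C^1$ function with $\phi(0)=0$ and
$$\phi'(u)=u-1+\ell\quad(u\ge\tfrac17),\qquad\phi'(u)=u+1-\tilde\ell\quad(u\le-\tfrac17),$$
where $\phi'$ is affine on $[-\frac17,\frac17]$. It is strictly convex. Put
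$$F(x)=\epsilon\phi(u)+\tfrac12\big(v^TAv+z^TAz+\zeta^TA\zeta\big).$$
Let $q$ and $\tilde q$ be the quadratics that equal $F$ for $u\ge\frac17$ and for $u\le-\frac17$, respectively. Both have Hessian $A$. Their difference is an affine function of $u$ with coefficients $O(\epsilon)$.

The point $x_{-4}$ has the block $v_{-4}$ defined above, and
$$u_{-4}=1,\qquad z_{-4}^{(i)}=\frac{Rw_i}{P_{-4,0}(\lambda_i)},\qquad\zeta_{-4}=\big(0,\dots,0,\tilde R\tilde P_{0,N+2}(\tilde\lambda_N)\big).$$
Set $x_{j+1}=x_j-g_j/\theta_j$, where
$$(f_j,g_j)=\begin{cases}(q(x_j),\ \nabla q(x_j)),&-4\le j\le m,\\ (q(x_j),\ \nabla q(x_j)+d_j),&m<j\le2m,\\ (\tilde q(x_j),\ \nabla\tilde q(x_j)),&2m<j\le N+1.\end{cases}$$
The corrections are $d_j=Re_j$ for $m<j<2m$ and $d_{2m}=Re_{2m}+b$.

The vector $b$ has zero $z$-block. It is chosen so that $x_{N+2}$ and $\tilde x_{-4}$ have the same $u$-, $v$- and $\zeta$-blocks. This determines $b$ uniquely, because $P_{2m+1,N+2}$ equals $1+O(\epsilon)$ at $\epsilon$ and has modulus $\asymp1$ at the eigenvalues of the $v$- and $\zeta$-blocks.

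For $1\le i<N$, step $i$ annihilates $z^{(i)}$, since $\theta_i=\lambda_i$ and no correction at step $i$ or later involves that coordinate. No correction involves $z^{(N-1)}$ or $z^{(N)}$ at all. Thus $z_{N+2}=(0,\dots,0,RP_{0,N+2}(\lambda_N))$, which is the $z$-block of $\tilde x_{-4}$. Hence $x_{N+2}=\tilde x_{-4}$.

For all parameter values, the two halves therefore join into a sequence of period $2(N+6)=8m+18$. It depends continuously on the parameters.

**Step 3. Sizes of the blocks.** The definition of $\ell$ gives
$$u_{-3}=1-\ell/5\ge\tfrac17,\qquad u_{-2}=-1.$$
We have $z_{-4}=O(R\epsilon^2)$, because $P_{-4,0}(\lambda_i)\asymp\epsilon^{-2}$. The ranges of $\tilde\theta_N$ and $\tilde\theta_{N+1}$ give $\zeta_{-4}=O(\delta^3\epsilon^2)$. Each of the steps $-4$ and $-3$ multiplies these blocks by $O(1/\epsilon)$. Each of the steps $-1$ and $0$ multiplies $v$ by $O(\delta)$.

Propagating forward from $x_{-4}$ and backward from $\tilde x_{-4}$, we obtain
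$$\begin{aligned}&u_j=-1+O(\epsilon),\quad z_j=O(R)&&(-2\le j\le N+1),\\ &\|v_{-2}\|,\|v_{-1}\|\ge cR/\delta,\quad\|v_0\|=Rw_0,\quad v_j=O(\delta R)&&(1\le j\le2m),\\ &\zeta_j=O(\delta^3)=O(\delta R)&&(-4\le j\le2m),\\ &v_j=O(\epsilon^2),\quad\zeta_j=o(\epsilon^2)&&(2m<j\le N+1).\end{aligned}\tag{5.4}$$
Comparing $x_{2m}$ with $x_{2m+1}$ shows that $b=O(\delta R)$ and that its $u$-component is $O(\epsilon)$. Moreover,
$$z_j^{(i)}/R=w_i\prod_{t=0}^{j-1}(1-\lambda_i/\lambda_t)+o(1)\qquad(0\le j\le N,\ 1\le i\le N).\tag{5.5}$$
The last coordinate satisfies
$$z_j^{(N)}\asymp R,\quad z_j^{(N)}-z_{j+1}^{(N)}\asymp R\quad(-2\le j\le N),\qquad z_{N+1}^{(N)}\asymp\rho\epsilon.\tag{5.6}$$
For $j>2m$, the $u$-component of $g_j$ is $-\epsilon\tilde\ell+O(\epsilon^2)$. For $j=-4$ and $j=-3$ it is $\epsilon\ell$ and $4\epsilon\ell/5$, respectively. Together with (5.6), this shows that no gradient vanishes.

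**Step 4. The stepsize equations.** We need
$$\psi_j=\theta_{j+1}\qquad(-4\le j\le N+1),\qquad\text{where }\theta_{N+2}=5\epsilon.\tag{5.7}$$
Unless $m\le j\le2m$, we have $y_j=As_j$, and so
$$a_j=\frac{g_j^TAg_j}{\|g_j\|^2},\qquad h_j=\frac{\|Ag_j\|^2}{g_j^TAg_j}.$$
For $m\le j\le2m$, we have $y_j=As_j+o(R)$, $\|s_j\|\asymp R$ and $s_j^TAs_j\asymp R^2$. The same formulas then hold up to $o(1)$. In particular $s_j^Ty_j>0$ for all $j$, and every $\psi_j$ is continuous on the box.

We pair each equation (5.7) with one scalar parameter and check the sign condition of Lemma 2.3. When the parameter is $\theta_{j+1}$ itself, it suffices that its range contain $[a_j,h_j]$.

**Case I.** $j=-4$, with parameter $\theta_{-3}$. Here $\|Ag_j\|^2=(2+o(1))\epsilon^4\ell^2$ and $g_j^TAg_j=(1+o(1))\epsilon^3\ell^2$. So $\epsilon\le a_j\le h_j<3\epsilon$.

**Case II.** $j=-3$, with parameter $\theta_{-2}$. The $u$-component of $g_j$ is $4\epsilon\ell/5$. Its $v$-block has norm $(1+o(1))\epsilon\ell/5$, and the other blocks are $o(\epsilon)$. So $a_j=100/17+o(1)>5$ and $h_j\le\Lambda+\delta<101$.

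**Case III.** $j=-2,-1$, with parameter $\theta_{j+1}$. By (5.4), the part of $g_j$ outside the $v$-block is $O(\delta\|v_j\|)$. So $\Lambda-\delta-O(\delta^2)\le a_j\le h_j\le\Lambda+\delta$.

**Case IV.** $0\le j\le N-2$, with parameter $w_j$. By (5.4) and (5.5), $a_j=\hat a_j+o(1)$ and $h_j=\hat h_j+o(1)$. The signs follow from (5.2).

**Case V.** $j=N-1$, with parameter $w_{N-1}$. At $w_{N-1}=1$ we have $a_j=\hat a_j+o(1)\ge\lambda_N+c>\theta_N$. At $w_{N-1}=0$, only the last coordinate of $z_j$ is nonzero, and
$$g_j^TA(A-\lambda_NI)g_j=-\lambda_N\tilde\ell^2\epsilon^3+O(\epsilon^4)<0.$$
So $h_j<\lambda_N\le\theta_N$.

**Case VI.** $j=N$, with parameter $\theta_{N+1}$. The $z^{(N)}$-coordinate of $g_N$ is $\asymp R$, and all others are $O(\epsilon)$. So $a_N$ and $h_N$ differ from $\lambda_N$ by $O(\epsilon^2/R^2)=O(\delta^4\epsilon)$, which is less than $\delta^3\epsilon$.

**Case VII.** $j=N+1$, with parameter $\rho$. At $\rho=1$, both $\|g_j\|$ and $z_j^{(N)}$ are $\asymp\epsilon$, so $a_j\ge c>5\epsilon$. At $\rho=0$ we have $z_j=0$. Step $N+1$ enlarges the modulus of each $v$-coordinate, so $\|A^2v_j\|\le(1+o(1))\epsilon^2\tilde\ell$. As in Case I, $h_j\le(2+o(1))\epsilon<5\epsilon$.

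**Step 5. The equations for the corrections.** For $1\le j\le3m$, write
$$r_j=f_j-q(x_j),\qquad d_j=g_j-\nabla q(x_j),$$
which extends the notation of Step 2. Both are $O(\epsilon)$ for $j>2m$. For each middle index $k$ and each $j$ with $0<|j-k|\le m$, we require
$$d_k^T(x_j-x_k)=\begin{cases}0,&j\le2m,\\ 2r_j-d_j^T(x_j-x_k),&j>2m.\end{cases}\tag{5.8}$$
After division by $R^2$, this system reads $W_ke_k=\eta_k$. The $2m$ rows of $W_k$ are the $E$-components of $(x_j-x_k)/R$. Since $x_j-x_k=O(R)$ and $b=O(\delta R)$, (5.3) gives $\eta_k=O(\delta)$.

Consider the $E$-components of $x_j/R$ for $k-m\le j\le k+m$. Up to $o(1)$ they are given by (5.5), with $2m+1\le i\le4m+1=N-2$. In coordinate $i$ they have the common factor
$$w_i\prod_{t=0}^{k-m-1}(1-\lambda_i/\lambda_t),$$
which is bounded away from zero. The remaining factors are fixed polynomials of degrees $0,1,\dots,2m$, evaluated at $2m+1$ distinct nodes. These $2m+1$ vectors are therefore uniformly linearly independent, and
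$$W_kW_k^T\succeq cI.\tag{5.9}$$

Consequently (5.8) follows from
$$e_k-W_k^T(W_kW_k^T)^{-1}\eta_k=0.\tag{5.10}$$
The second term is continuous in all the parameters and is $O(\delta)$. Each coordinate of $e_k$ ranges over $[-\sqrt\delta,\sqrt\delta]$. So each coordinate of (5.10) satisfies the sign condition for the corresponding coordinate of $e_k$.

Every parameter is now paired with exactly one equation. For small $\delta$, Lemma 2.3 gives parameters for which (5.7) and (5.10) hold in both halves. Fix such parameters.

**Step 6. The test is passed.** Take $m+1$ consecutive points of the cycle. If none has a middle index, then $q$ or $\tilde q$ fits all of them.

Otherwise they contain a middle index $k$, say of the first half, and all their indices lie in $[k-m,k+m]\subset[1,3m]$. For two of these indices,
$$T_{ij}=r_j-r_i-\tfrac12(d_i+d_j)^T(x_j-x_i).$$
If $i$ or $j$ is a middle index, this vanishes by (5.8). If neither is, then $|i-j|\le m$ forces both to be at most $m$ or both to exceed $2m$. One quadratic then fits both points, and again $T_{ij}=0$.

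Form the matrices $S$ and $Y$ of Lemma 2.1 with base point $x_k$. Then $S=O(R)$ and $Y=AS+o(R)$, while $S^TAS\succeq cR^2I$ by (5.9). So Lemma 2.1 supplies a strictly convex quadratic fitting the $m+1$ points.

**Step 7. The objective function.** We verify the hypothesis of Lemma 2.2. The strictly convex function $F$ fits the points with indices $-4,-3$ and $2m+1,\dots,N+1$ in both halves. So $D_{ij}>0$ for any two different triples among these.

Now let $-2\le i\le2m$. Then $f_i-F(x_i)=O(\epsilon)$. The error $g_i-\nabla F(x_i)$ is $O(\epsilon)$ in the $u$-component and $o(R)$ elsewhere.

The $z^{(N)}$-coordinate of $x_i$ differs by at least $cR$ from that of every other point of the cycle. For indices $-2,\dots,N$ of the same half, this is (5.6). At all remaining points that coordinate is $O(\delta^3)=o(R)$, by Step 3 applied to both halves.

Take any pair containing a point with index in $[-2,2m]$, in either half, and let $\Gamma$ be the distance between the two $(v,z,\zeta)$-parts. By the preceding paragraphs, $\Gamma\ge c\delta^2$, and both gradient errors are $o(\Gamma)$ outside the $u$-component. The $u$-coordinates are bounded, $\phi$ is convex, and $A\succeq I$ on the other blocks. Hence, in either order of the pair,
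$$D_{ij}\ge\tfrac12\Gamma^2-o(\Gamma^2)-O(\delta^8)>0$$
for small $\delta$. Lemma 2.2 now gives $f$. By (5.7) the cycle is a run of $\Psi$ on $f$, and by Step 6 it always passes the test. ∎

Algorithm 1 follows this cycle without ever using its second branch. The conclusion also extends to methods with no explicit test. Call $\Phi$ a *rule with memory $m$* if, for $k\ge1$, it gives $\alpha_k$ as a fixed function of the list of triples with indices $\max\{k-m,0\},\dots,k$. No continuity or bounds are required of $\Phi$.

**Corollary 5.1** *Let $n\ge8m+10$, or let $m=1$ and $n\ge2$. Suppose that a rule $\Phi$ with memory $m$ produces the same iterates as a BB-type rule $\Psi$ on every strictly convex quadratic, for every $x_0$ and $\alpha_0$. Then $\Phi$ has a nonconvergent periodic run on some $C^\infty$ function in $\mathcal F_n$.*

**Proof** Take the cycle of Theorem 5.2 or Theorem 5.1. Every list of triples that $\Phi$ reads along it is also the beginning of a run of $\Psi$ on a strictly convex quadratic. On that list, $\Phi$ must return the stepsize of $\Psi$. By induction, $\Phi$ follows the cycle. ∎

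Theorems 4.1, 4.2, 5.1 and 5.2 together prove (1.1).

## 6 Conclusion and discussion

The quantity $\mu_k$ certifies convergence in one variable and in no higher dimension. In dimension $n$, a reliable quadratic test must examine a number of consecutive iterates proportional to $n$. The line search in [12] is therefore essential to its convergence theorem. A better regularization model cannot take its place, because on the cycles above the regularization model is never called.

The cycles are constructed in exact arithmetic and from particular initial data. The following questions remain open.

(i) What is the exact value of $m^*(n)$? For $n=2$ it is either 2 or 3.

(ii) No attempt was made to control the condition number in Theorem 5.2. How does the shortest reliable length depend on $\kappa$ when the dimension is unrestricted?

(iii) Can the test of [12], with its positive tolerances, be passed forever on an open set of nonconvergent runs?

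(iv) Does Theorem 5.2 extend to discontinuous rules, such as those that switch between the two BB stepsizes at a threshold?
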